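# Backward Stepwise Elimination: A Short Proof of the Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward stepwise elimination (BSE) chooses $k$ out of $n$ features by repeatedly discarding the least useful one. Sauk and Sahinidis showed that, for a nonnegative monotone objective with supermodularity ratio $\beta\le k$, BSE attains at least $(1-\beta/k)^{n-k}$ times the optimal value. We prove this guarantee with a single chain of three inequalities, which compares the best deletion with the average of $k$ arbitrary deletions. The proof uses no lemmas and no auxiliary sequences. It needs the ratio only for deletions of exactly $k$ features, whereas the original argument applies it to larger sets.

**Keywords** Subset selection · Backward elimination · Greedy algorithms · Approximation guarantee

## Introduction

Best subset selection asks for a small set of features whose linear span fits a response as closely as possible. The problem is NP-hard [9], so large instances are usually treated with heuristics. Two of the oldest are forward selection, which grows a model one feature at a time, and backward stepwise elimination (BSE), which shrinks the full model one feature at a time.

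Sauk and Sahinidis [12, Theorem 1] gave a worst-case guarantee for BSE in terms of a parameter that they call the supermodularity ratio. Their proof, the only one we know, bounds the loss in each iteration, rewrites that bound in terms of cumulative losses, and solves the resulting recurrence by induction. The idea of bounding the best deletion by an average is theirs, and we keep it. Most of the remaining argument can be removed.

This paper makes two contributions:

1. We prove the guarantee, for nonnegative monotone objectives with ratio $\beta\le k$, from one chain of inequalities on the objective values themselves.
2. We weaken the hypothesis. The ratio is needed only for deletions of exactly $k$ features, and on such deletions every monotone function has ratio at most $k$.

The next section sets out the problem, the algorithm and the ratio, together with related work. The third section contains the theorem, its proof and a comparison with [12]. The final section concludes.

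## Literature Review

### Subset Selection as Set Function Maximization

Let $U$ be a set of $n$ features and let $1\le k\le n$. Throughout, $f:2^U\to\mathbb R$ is nonnegative and monotone, so $0\le f(S)\le f(T)$ whenever $S\subseteq T$. The optimal value is

$$
\mathrm{OPT}=\max\{f(S): S\subseteq U,\ |S|\le k\}. \tag{1}
$$

In regression, $f(S)$ is the coefficient of determination $R^2_S$ of the least squares fit on the features in $S$.

### Stepwise Elimination

BSE starts from $S_0=U$. For $i=0,\dots,n-k-1$, it sets

$$
S_{i+1}=S_i\setminus\{x_i\},\qquad x_i\in\arg\max_{x\in S_i} f(S_i\setminus\{x\}), \tag{2}
$$

with ties broken arbitrarily. The output is the $k$-element set $S_{n-k}$.

For regression, Couvreur and Bresler [5] showed that BSE finds an optimal subset when the optimal residual is small enough. Ament and Gomes [1] gave an efficiently checkable condition of this kind. Karaca et al. [7] analyzed the reverse greedy algorithm on matroids using curvature and a submodularity ratio. These results have different hypotheses and conclusions from the guarantee studied here.

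### Submodularity and the Supermodularity Ratio

Nemhauser et al. [10] proved that forward selection is a $(1-1/e)$-approximation for nonnegative monotone submodular functions. Das and Kempe [6] extended the analysis beyond that class by comparing individual gains with joint gains. For BSE, the corresponding comparison is between individual and joint losses:

$$
\sum_{x\in S}\bigl(f(L)-f(L\setminus\{x\})\bigr)\le\beta\,\bigl(f(L)-f(L\setminus S)\bigr),\qquad S\subseteq L\subseteq U. \tag{3}
$$

This is the definition of the supermodularity ratio in [12, Eq. (9)], with the denominator cleared. We write $\beta_{U,k}$ for the least $\beta\ge1$ such that (3) holds whenever $|S|\le k$. By monotonicity, each summand on the left is at most $f(L)-f(L\setminus S)$. Hence $\beta_{U,k}\in[1,k]$, which is the range specified in [12].

Terminology varies. Thiery and Ward [13] call (3), imposed for all $S\subseteq L$, *weak submodularity from above*, and note that it holds with $\beta=1$ exactly when $f$ is submodular. The supermodularity ratio of [2, 11] is a different parameter.

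The case $S=L$ of (3) is closely related to the self-bounding property [3, 14] and to the parameter used by Chekuri et al. [4] to analyze greedy peeling. Averaging over single deletions is also a classical device in extremal combinatorics [8].

## Algorithmic Analysis of BSE

The statement in [12] involves both $k$ and the size $k^*$ of an optimal subset. To include it, we allow any $k^*\le k$. The main case is $k^*=k$. We use the convention $0^0=1$.

**Theorem 1** *Let $f$ be nonnegative and monotone, and let $1\le k^*\le k\le n$ be integers. Suppose that $0\le\beta\le k^*$ and that (3) holds whenever $|S|=k^*$. Then every run of BSE satisfies*

$$
f(S_{n-k})\ \ge\ \Bigl(1-\frac{\beta}{k^*}\Bigr)^{n-k}f(U)\ \ge\ \Bigl(1-\frac{\beta}{k^*}\Bigr)^{n-k^*}\mathrm{OPT}. \tag{4}
$$

*Proof* For $0\le i<n-k$, let $S$ consist of any $k^*$ elements of $S_i$. The greedy rule (2), inequality (3) with $L=S_i$, and $f(S_i\setminus S)\ge0$ give, in this order,

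$$
f(S_{i+1})\ \ge\ \frac1{k^*}\sum_{x\in S}f(S_i\setminus\{x\})\ \ge\ f(S_i)-\frac{\beta}{k^*}\bigl(f(S_i)-f(S_i\setminus S)\bigr)\ \ge\ \Bigl(1-\frac{\beta}{k^*}\Bigr)f(S_i). \tag{5}
$$

The factor $1-\beta/k^*$ lies in $[0,1]$, so applying (5) $n-k$ times gives the first inequality in (4). The second holds because $f(U)\ge\mathrm{OPT}$ and $n-k\le n-k^*$. □

### Comparison with the Original Theorem and Proof

The outer inequality in (4) is the guarantee in [12, Eq. (11)]. There, OPT is the maximum over sets of size $k$, so $k^*=k$, and the ratio lies in $[1,k]$. The definition in [12] can be read as ranging over sets $S$ of size at most $k$ or over all sets $S$. Under either reading, (3) holds for $|S|=k$, and Theorem 1 gives

$$
f(S_{n-k})\ge\Bigl(1-\frac{\beta}{k}\Bigr)^{n-k}\mathrm{OPT}.
$$

If $k^*$ is instead the size of a smaller optimal set, Theorem 1 still applies whenever $\beta\le k^*$, that is, whenever the base of the power is nonnegative. This condition cannot be dropped. Take $U=\{a,b,c,d,e\}$ and $k=3$, and let $f(S)$ be $1$ if $a\in S$ or $\{b,c,d\}\subseteq S$, and $0$ otherwise. Then $\{a\}$ is optimal and $\beta_{U,3}=3$. With $k^*=1$ and $\beta=3$, the formula would assert $f(S_2)\ge16$.

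The new proof differs from the original in two ways.

First, it works directly with the values $f(S_i)$. The one-step estimate is also present in [12, Eq. (13)], in terms of losses. That paper then introduces a loss sequence, rewrites the estimate with partial sums, runs a separate induction, and converts back to objective values [12, Eqs. (14)–(16)]. None of these steps is needed, because (5) can be iterated as it stands.

Second, it averages over exactly $k^*$ elements. The original applies (3) with $S=L=S_i$ and afterwards replaces $|S_i|$ by $k^*$. Our choice removes that replacement. It also avoids using the ratio on sets with more than $k$ elements, where (3) can fail for $\beta=\beta_{U,k}$.

For example, let $f(S)=2^{|S|}-1$, $k=2$ and $n\ge4$. For $|S|=s\ge1$, the least constant in (3) is

$$
\frac{s}{2\,(1-2^{-s})}.
$$

Thus $\beta_{U,2}=4/3$, while $S=L=U$ requires $\beta>n/2\ge k$. The first step of the original proof then fails for every $\beta\in[1,k]$, but Theorem 1 applies with $\beta=4/3$.

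### A Sharper Bound for Unrestricted Ratios

When (3) is available for $S=L$, as the original proof assumes, the same chain gives more.

**Corollary 1** *Let $f$ be nonnegative and monotone, let $0\le\beta\le k+1$, and suppose that (3) holds whenever $S=L$ and $|L|>k$. Then every run of BSE satisfies*

$$
f(S_{n-k})\ \ge\ f(U)\prod_{j=k+1}^{n}\Bigl(1-\frac{\beta}{j}\Bigr). \tag{6}
$$

*Proof* In (5), take $S=S_i$ and replace $k^*$ by $j=|S_i|$. This gives $f(S_{i+1})\ge(1-\beta/j)f(S_i)$. The factors are nonnegative, so these inequalities can be chained for $j=n,\dots,k+1$. □

For $\beta=1$, the product equals $k/n$, a folklore bound for submodular functions. For each integer $\beta\in[1,k]$, the function $f(S)=\binom{|S|}{\beta}$ satisfies the hypothesis and attains equality in (6), because $\binom{j-1}{\beta}=(1-\beta/j)\binom{j}{\beta}$. This shows sharpness relative to $f(U)$. We make no claim of sharpness relative to OPT.

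Both results apply to regression. Suppose that the variables are standardized and that the correlation matrix of the features has smallest eigenvalue $\lambda>0$. Thiery and Ward [13, Theorem 3.1] proved that $f(S)=R^2_S$ then satisfies (3) for all $S\subseteq L$ with $\beta=1/\lambda$. Hence (6) holds with this $\beta$ whenever $\lambda\ge1/(k+1)$, while Theorem 1 always holds with $k^*=k$ and $\beta=\beta_{U,k}$.

## Conclusions

For a nonnegative monotone objective with ratio $\beta\le k$, deleting one of any $k$ remaining features preserves, on average, at least a fraction $1-\beta/k$ of the current value. BSE does at least as well as this average in each of its $n-k$ iterations. These two facts prove the guarantee of Sauk and Sahinidis, and they use the ratio only on deletions of $k$ features.
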